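\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\U{\mathbb U}
\def\W{\mathbb W}
\def\she{{\cal E}}
\def\shf{{\cal F}}
\def\shg{{\cal G}}
\def\shj{{\cal J}}
\def\shl{{\cal L}}
\def\shm{{\cal M}}
\def\shn{{\cal N}}
\def\shp{{\cal P}}
\def\shr{{\cal R}}

\title{Rigid terminal laws and arbitrarily slow convergence\\
of the entropy penalized approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the accuracy of the entropy penalization proposed by
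Bourdais, Oudjane and Russo for stochastic control with a prescribed terminal
law. We work with one model: a Brownian motion started at the origin, a drift
restricted to the unit ball, and a quadratic cost. An attainable terminal law
is called \textit{rigid} if it can only be reached with a drift of length one
at almost every time. We prove that rigid laws are generic among attainable
laws. Moreover, mixing the uncontrolled law with the largest attainable amount
of a narrower isotropic Gaussian always gives a rigid law, however small that
amount is. We deduce that the penalized value can converge arbitrarily slowly,
for attainable targets which are countable Gaussian mixtures as close as desired
to the uncontrolled law in the Schwartz topology. The known $O(\epsilon)$ bound
on the violation of the constraint improves to a summability property, and no
fixed summable bound holds. Finally, no scheme whose outputs depend continuously
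on the target has a rate of convergence valid for all these targets. This covers
the alternating procedure with any penalization parameters chosen in advance.
\end{abstract}

\medskip\noindent{\bf Key words and phrases:} Stochastic optimal transport;
relative entropy; penalization; bang-bang control; unique continuation.

\medskip\noindent{\bf 2020 AMS-classification}: 93E20; 49J30; 49Q22; 35B60; 60J60.

\section{Introduction}

Steering a diffusion at least cost towards a prescribed terminal law is the
subject of stochastic optimal transport \cite{MT,TT} and, for a quadratic cost,
of the Schr\"odinger problem \cite{LeoSurvey}. In applications such as the
management of electrical loads the control is bounded, so that only some terminal
laws can be attained. Numerical methods often replace the terminal constraint by
a penalty. One then needs to know by how much the problem has been changed.

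We examine this question for the problem
\begin{equation}\label{eq:problem}
J^*(\eta):=\inf_{\P\in\shp_\U,\ \P_T=\eta}J(\P)
\quad\text{with}\quad
J(\P):=\E^\P\left[\frac12\int_0^T|\nu^\P_r|^2dr\right].
\end{equation}
Here $\shp_\U$ is the set of laws $\P$ under which
$X_t=\int_0^t\nu^\P_rdr+B_t$, where $B$ is a $d$-dimensional Brownian motion and
$|\nu^\P|\le1$. The target $\eta$ belongs to the set $\shr$ of attainable laws,
and the uncontrolled terminal law is $\gamma_T=\shn(0,TI_d)$.
Bourdais, Oudjane and Russo \cite{BOR25} approximate a large class of problems of
this kind by doubling the variable. For \eqref{eq:problem} their method gives
\begin{equation}\label{eq:penalized}
\shj^*_\epsilon(\eta):=\inf_{\P\in\shp_\U,\ \Q_T=\eta}\shj_\epsilon(\Q,\P)
\quad\text{with}\quad
\shj_\epsilon(\Q,\P):=\E^\Q\left[\frac12\int_0^T|\nu^\P_r|^2dr\right]
+\frac1\epsilon H(\Q|\P).
\end{equation}
Our model satisfies their assumptions on the coefficients. They show that, for
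fixed $\epsilon$, an alternating procedure converges to $\shj^*_\epsilon(\eta)$
(Theorems 4.9 and 5.14 in \cite{BOR25}). They also show (Proposition 3.15 there)
that an $\epsilon$-optimal pair $(\P_\epsilon,\Q_\epsilon)$ verifies
\begin{equation}\label{eq:known}
H(\eta|(\P_\epsilon)_T)=O(\epsilon)
\quad\text{and}\quad
J(\P_\epsilon)\le J^*(\eta)+O(\epsilon).
\end{equation}
The second estimate is one-sided: since $\P_\epsilon$ violates the constraint,
its cost may lie below $J^*(\eta)$. Without a constraint in law this cannot
happen, and the error is $O(\epsilon)$, see \cite{BOR23}. The penalization error
is also $O(\epsilon)$ when the bound on the drift is inactive, see
Remark \ref{rmk:inactive}. It is thus natural to expect some rate in general, at
least for smooth targets. We show that there is none, and we determine how far
\eqref{eq:known} can be improved.

Our first results describe the set $\shr$. We call $\eta\in\shr$ \textit{rigid}
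if it can only be reached with $|\nu^\P|=1$ almost everywhere. Exactly one
admissible law then reaches $\eta$, and $J^*(\eta)$ takes its largest possible
value $T/2$. Theorem \ref{th:generic} states that rigid laws form a dense
$G_\delta$ subset of $\shr$. Theorem \ref{th:mixture} identifies a family of smooth
ones. For instance, let $s^*$ be the largest weight $s$ for which
\[
(1-s)\,\shn(0,TI_d)+s\,\shn\big(a,\tfrac T2I_d\big)
\]
is attainable. Then $0<s^*\le e^{T/2-|a|^2/(4T)}$, and the mixture with weight
$s^*$ is rigid. So a remote bump of tiny mass forces the drift to be saturated
at almost all times and places. As $|a|\to\infty$ the cost of this target stays
equal to $T/2$, whereas its Schr\"odinger cost $H(\eta|\gamma_T)$ tends to zero.

We then draw three consequences. In each of them the target can be taken to be
an attainable countable Gaussian mixture, with a real-analytic density lying in any
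given Schwartz neighborhood of $\gamma_T$.
\begin{enumerate}
\item Let $\omega\ge0$ satisfy $\omega(0+)=0$ and $\sup\omega<T/2$. Then some
target verifies $J^*(\eta)-\shj^*_\epsilon(\eta)\ge\omega(\epsilon)$ for all
$\epsilon\in]0,1]$, see Theorem \ref{th:slow}. Both conditions on $\omega$ are
necessary.
\item For every attainable target, the first estimate in \eqref{eq:known} improves
to $o(\epsilon)$, and the ratios $H(\eta|(\P_\epsilon)_T)/\epsilon$ are summable
along $\epsilon=2^{-k}$, see Proposition \ref{prop:upper}. No fixed summable
sequence dominates them for all targets, even up to a constant depending on
the target, see Corollary \ref{coro:solutions}.
\item No sequence of approximations of $J^*$ which are continuous in the target
has a rate of convergence valid for all targets, see Theorem \ref{th:schemes}. This
applies to the alternating procedure with any parameters $(\epsilon_k)$ fixed in
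advance, and to estimators based on samples of the target.
\end{enumerate}
The targets in item 1.\ are feasible but not strictly feasible. We do not study
which rates hold under a Slater type condition.

Let us situate these results in the literature. For the Schr\"odinger problem with
a penalized terminal law, \cite{GZZ} gives explicit solutions, \cite{MTX} proves a
linear rate under assumptions on the penalty, and \cite{BM} proves a rate in a
mean-field setting under a source condition. In these works the control is
unbounded. Convexity and lower semicontinuity of the transport cost are classical
\cite{MT,TT}, and bounded drifts are treated in \cite{DGKP} with a free end time.
Arbitrarily slow convergence is familiar in the regularization of linear ill-posed
problems when no source condition holds \cite{EHN}. Our examples show that here
neither smoothness of the target nor closeness to the uncontrolled law provides
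such a condition. We know of no earlier lower bound of this type for
\eqref{eq:penalized}.

The closest relatives of Theorem \ref{th:mixture} are the bang-bang principles for
time and norm optimal control of linear parabolic equations
\cite{Fattorini,MS,Wang}. From Fattorini's theory \cite{Fattorini} we take the idea
that a smooth target admits a multiplier which may be singular at the final time.
Convex duality is also used in \cite{PTZ} to obtain on-off controls. In our
problem the bound on the flux depends on the density, the adjoint equation is a
Hamilton--Jacobi--Bellman equation, and the multiplier could be lost at spatial
infinity. The main point of the proof is that a positive weight on $\gamma_T$
prevents the multiplier from being lost, either at infinity or at the final time.
We also use the density of support points, in the spirit of Bishop and
Phelps \cite{BP}, and Poon's frequency function \cite{Poon}.

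The remaining sections are arranged as follows. Section \ref{sec:notations}
collects notations and three classical results. Section \ref{sec:attainable}
contains the estimates which hold for every target. Section \ref{sec:rigid} is
devoted to rigid laws, and Section \ref{sec:lower} to the lower bounds. A unique
continuation result is proved in the Appendix.

\section{Notations and classical results}\label{sec:notations}

\begin{itemize}
\item We fix $d\ge1$ and $T>0$. The canonical process on $C([0,T],\R^d)$ is $X$,
its filtration is $(\shf_t)$, and $\W$ is the Wiener measure started at $0$.
The law of $X_t$ under $\P$ is written $\P_t$.
\item $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a
matrix. The operators $\nabla$ and $\Delta$ act on the space variable.
\item A measure on $\R^d$ is identified with its density when it has one, and
$\gamma_t:=\shn(0,tI_d)$. A \textit{narrow Gaussian} is a law $\shn(a,\tau I_d)$
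with $a\in\R^d$ and $0<\tau<T$.
\item $H$ is the relative entropy and $\|\xi-\zeta\|_{TV}:=\sup_A|\xi(A)-\zeta(A)|$.
Pinsker's inequality reads $2\|\xi-\zeta\|_{TV}^2\le H(\xi|\zeta)$.
\item $C_b^\infty$ denotes the smooth functions which are bounded together with
all their derivatives.
\end{itemize}

The first result below follows from Picard iteration in Duhamel's formula; see
also Chapter V in \cite{LSU}.

\begin{prop}\label{prop:hjb}
(Semilinear equation). Let $h:\R^d\to\R$ be smooth, with bounded derivatives of
all positive orders, and let $\phi\in C_b^\infty(\R^d)$. Then the equation
$\partial_tv+\frac12\Delta v+h(\nabla v)=0$, $v(T,\cdot)=\phi$, has a solution
in $C_b^\infty([0,T]\times\R^d)$.
\end{prop}

The second one combines the local maximum principle with the interior $L^q$
estimates for linear equations with bounded drift, see Chapter VII in
\cite{Lieberman}.

\begin{prop}\label{prop:interior}
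(Interior estimate). Let $O,O'$ be bounded open cylinders of $\R\times\R^d$ with
$\overline O\subset O'$. There is a constant $C$, unchanged when both cylinders
are translated, such that every smooth real function $w$ with
$|\partial_tw+\frac12\Delta w|\le|\nabla w|$ on $O'$ satisfies
$\|w\|_{C^{1/4}(O)}+\|\nabla w\|_{C^{1/4}(O)}\le C\|w\|_{L^1(O')}$.
\end{prop}

The third one is due to Gross \cite{Gross}.

\begin{prop}\label{prop:lsi}
(Logarithmic Sobolev inequality). Let $\mu=\shn(x_0,rI_d)$ and let $F$ be locally
Lipschitz with $\int F^2d\mu=1$. Then $H(F^2\mu|\mu)\le2r\int|\nabla F|^2d\mu$.
\end{prop}

\section{The attainable laws and the penalized problem}\label{sec:attainable}

\subsection{Description of the attainable set}

\begin{definition}\label{def:admissible}
(Admissible dynamics and attainable laws). Let $\U$ be the closed unit ball of
$\R^d$. We write $\P\in\shp_\U$ if, under $\P$, $X-\int_0^\cdot\nu^\P_rdr$ is a
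Brownian motion started at $0$, for some progressively measurable process
$\nu^\P$ with values in $\U$. We set
\[
Y^\P:=\frac12\int_0^T|\nu^\P_r|^2dr\in[0,T/2],
\qquad \shr:=\{\P_T:\P\in\shp_\U\}.
\]
\end{definition}

By Girsanov's theorem, $\shp_\U$ consists of the laws with density
$Z=\exp(\int_0^T\nu\cdot dX-\frac12\int_0^T|\nu|^2dr)$ with respect to $\W$, where
$\nu$ is $\U$-valued. The drift is determined $dt\otimes\W$-a.e.\ and
$J(\P)=H(\P|\W)$. For $q\ge1$ or $q\le0$ we have $\E^\W[Z^q]\le e^{q(q-1)T/2}$.
Conditioning on $X_t$ and using Jensen's inequality, we get for the same $q$
\begin{equation}\label{eq:moments}
\int_{\R^d}\Big(\frac{\P_t}{\gamma_t}\Big)^q\gamma_t\,dx\le e^{q(q-1)T/2},
\qquad t\in]0,T].
\end{equation}

\begin{lemma}\label{lemma:basic}
\begin{enumerate}
\item The set $\shr$ is convex and compact for the weak convergence. For
$\eta\in\shr$, Problem \eqref{eq:problem} has a unique solution. The function $J^*$
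is convex and lower semicontinuous on $\shr$.
\item The elements of $\shr$ have continuous densities. If $\eta_n\to\eta$ weakly
in $\shr$, the densities converge uniformly and $\|\eta_n-\eta\|_{TV}\to0$.
Moreover $H$ is finite and continuous on $\shr\times\shr$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z\in L^2(\W)$ with mean one, write
$Z_t:=\E^\W[Z|\shf_t]=1+\int_0^tK_r\cdot dX_r$. Then $Z$ is the density of an
element of $\shp_\U$ if and only if $|K_t|\le Z_t$ holds $dt\otimes\W$-a.e.
These densities therefore form a closed, convex and bounded subset of $L^2(\W)$,
which is weakly compact. On this set $Z\mapsto\E^\W[Z\log Z]$ is strictly convex
and weakly lower semicontinuous. The map $Z\mapsto\P_T$ is affine and weakly
continuous. Item 1.\ follows.

Let $\P\in\shp_\U$, $0<s\le T/2$ and $\psi\in C_c^\infty(\R^d)$. By
\eqref{eq:moments}, $\P_t$ is bounded in $L^{2d}(\R^d)$ for $t\ge T/2$. The norm of
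$\nabla\gamma_r$ in the dual Lebesgue space is a constant times $r^{-3/4}$.
It\^o's formula for $(\gamma_{T-t}*\psi)(X_t)$ then gives
\[
\Big|\int\psi\,d(\P_T-\gamma_s*\P_{T-s})\Big|
\le\E^\P\Big[\int_{T-s}^T|\nabla\gamma_{T-t}*\psi|(X_t)dt\Big]
\le Cs^{1/4}\|\psi\|_{L^1}.
\]
So $\P_T$ is within $Cs^{1/4}$, in $L^\infty$, of a function whose supremum and
Lipschitz constant are bounded in terms of $s$ only. The densities of the elements
of $\shr$ are thus uniformly bounded and uniformly equicontinuous, and weak
convergence implies uniform convergence. Scheff\'e's lemma gives convergence in
total variation. Finally, if $\eta_n\to\eta$ and $\xi_n\to\xi$, the functions
$(\eta_n/\gamma_T)\log(\eta_n/\xi_n)$ converge a.e.\ and are bounded in
$L^2(\gamma_T)$ by \eqref{eq:moments}. Hence $H(\eta_n|\xi_n)\to H(\eta|\xi)$.
\end{proof}

From now on $\shr$ is regarded as a compact metric space for the total variation
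distance.

\subsection{Estimates valid for every target}

An \textit{$\epsilon$-solution} is a pair $(\P_\epsilon,\Q_\epsilon)$, admissible
in \eqref{eq:penalized}, such that
$\shj_\epsilon(\Q_\epsilon,\P_\epsilon)\le\shj^*_\epsilon(\eta)+\epsilon$. Given
such a pair for each $\epsilon\in]0,1]$, we measure the violation of the
constraint by
\[
\she(\epsilon):=H(\eta|(\P_\epsilon)_T)=\inf_{\Q_T=\eta}H(\Q|\P_\epsilon).
\]
This is the quantity estimated in Proposition 3.15 of \cite{BOR25}.

\begin{prop}\label{prop:upper}
Let $\eta\in\shr$.
\begin{enumerate}
\item $\shj^*_\epsilon(\eta)$ increases to $J^*(\eta)$ as $\epsilon\downarrow0$.
\item Every family of $\epsilon$-solutions verifies $\she(\epsilon)=o(\epsilon)$
and $\sum_{k\ge0}2^k\she(2^{-k})<+\infty$.
\end{enumerate}
\end{prop}

The proof rests on a comparison lemma which will serve again in
Section \ref{sec:lower}.

\begin{lemma}\label{lemma:comparison}
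Let $\eta\in\shr$. For all $\epsilon>0$ and $\P\in\shp_\U$,
\begin{equation}\label{eq:competitor}
\shj^*_\epsilon(\eta)\le J(\P)+\frac T2\|\eta-\P_T\|_{TV}+\frac1\epsilon H(\eta|\P_T).
\end{equation}
Moreover, there is $C=C(T)$ such that, for $\epsilon\in]0,1]$, every
$\epsilon$-solution satisfies
\begin{gather}
J(\P_\epsilon)+\frac{\she(\epsilon)}\epsilon
\le\shj^*_\epsilon(\eta)+C\sqrt\epsilon,\label{eq:solution}\\
\shj^*_{\epsilon/2}(\eta)-\shj^*_\epsilon(\eta)-C\sqrt\epsilon
\le\frac{\she(\epsilon)}\epsilon
\le2\big(\shj^*_\epsilon(\eta)-\shj^*_{2\epsilon}(\eta)\big)+C\sqrt\epsilon.
\label{eq:increments}
\end{gather}
\end{lemma}

\begin{proof}
For $\Q\ll\P$ we have $|\E^\Q[Y^\P]-J(\P)|\le\frac T2\|\Q-\P\|_{TV}$. The choice
$d\Q=(\eta/\P_T)(X_T)d\P$ gives \eqref{eq:competitor}. In particular
$\shj^*_\epsilon(\eta)\le J^*(\eta)\le T/2$, so that
$\she(\epsilon)\le H(\Q_\epsilon|\P_\epsilon)\le\epsilon(T/2+1)$. By Pinsker's
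inequality, $\|\Q_\epsilon-\P_\epsilon\|_{TV}$ and $\|\eta-(\P_\epsilon)_T\|_{TV}$
are at most $C\sqrt\epsilon$. This proves \eqref{eq:solution}. For $\lambda>0$,
\eqref{eq:competitor} with $\P=\P_\epsilon$ and \eqref{eq:solution} then yield
\[
\shj^*_{\lambda\epsilon}(\eta)\le\shj^*_\epsilon(\eta)
+\Big(\frac1\lambda-1\Big)\frac{\she(\epsilon)}\epsilon+C\sqrt\epsilon .
\]
We obtain \eqref{eq:increments} by taking $\lambda=1/2$ and $\lambda=2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Clearly $\shj^*_\epsilon(\eta)$ is non-increasing in $\epsilon$ and at most
$J^*(\eta)$. Since $(\P_\epsilon)_T\to\eta$, lower semicontinuity and
\eqref{eq:solution} give
$J^*(\eta)\le\liminf J(\P_\epsilon)\le\lim\shj^*_\epsilon(\eta)$. This is item 1.
Item 2.\ follows from the upper bound in \eqref{eq:increments}, whose main term
tends to zero and telescopes.
\end{proof}

\begin{remark}\label{rmk:inactive}
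If $H(\Q|\P)<+\infty$ with $\P\in\shp_\U$, then $\Q$ has a drift $\beta$ with
$H(\Q|\P)=\frac12\E^\Q[\int_0^T|\beta-\nu^\P|^2dr]$ and
$H(\Q|\W)=\frac12\E^\Q[\int_0^T|\beta|^2dr]$, see \cite{LeoGirsanov}. Since
$|u|^2+|\beta-u|^2/\epsilon\ge|\beta|^2/(1+\epsilon)$, we get
\begin{equation}\label{eq:schrodinger}
\shj^*_\epsilon(\eta)\ge\frac{H(\eta|\gamma_T)}{1+\epsilon}.
\end{equation}
When the bound on the drift is inactive, that is when
$J^*(\eta)=H(\eta|\gamma_T)$, it follows that
$J^*(\eta)-\shj^*_\epsilon(\eta)\le\epsilon J^*(\eta)$.
\end{remark}

\section{Rigid terminal laws}\label{sec:rigid}

\begin{definition}\label{def:rigid}
(Rigid law). A law $\eta\in\shr$ is rigid if every $\P\in\shp_\U$ with $\P_T=\eta$
verifies $|\nu^\P|=1$ $dt\otimes\P$-a.e. Equivalently, $J^*(\eta)=T/2$.
\end{definition}

\begin{remark}\label{rmk:unique}
If $\eta$ is rigid, every admissible law with terminal marginal $\eta$ solves
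\eqref{eq:problem}. By Lemma \ref{lemma:basic} there is exactly one such law, which
is therefore the solution for any other running cost as well. The law $\gamma_T$
is not rigid, since $J^*(\gamma_T)=0$.
\end{remark}

\begin{theorem}\label{th:generic}
The rigid laws form a dense $G_\delta$ subset of $\shr$.
\end{theorem}

Let $\shg$ be the set of finite convex combinations of $\gamma_T$ and of narrow
Gaussians in which $\gamma_T$ has a positive weight. For a narrow Gaussian
$g=\shn(a,\tau I_d)$ we have
\[
\int\frac{g^2}{\gamma_T}dx
=\Big(\frac{T^2}{\tau(2T-\tau)}\Big)^{d/2}e^{|a|^2/(2T-\tau)}.
\]
Hence \eqref{eq:moments} with $q=2$ shows that, for $s\ge0$,
\begin{equation}\label{eq:theta}
\xi\in\shr\ \text{ and }\ \xi\ge sg\quad\Longrightarrow\quad
s\le\theta(g):=e^{T/2}\Big(\frac{2\tau}T\Big)^{d/4}e^{-|a|^2/(4T)}.
\end{equation}

\begin{theorem}\label{th:mixture}
Let $\eta\in\shg\cap\shr$ and let $g$ be a narrow Gaussian. Let $s^*$ be the largest
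$s\in[0,1]$ such that $(1-s)\eta+sg\in\shr$. Then $s^*<1$, $s^*\le\theta(g)$, and
$(1-s^*)\eta+s^*g$ is rigid.
\end{theorem}

Both theorems are proved by duality, with the help of two lemmas. For
$\phi\in C_b^\infty(\R^d)$ and any probability measure $\xi$ on $\R^d$, we set
\[
\Lambda(\phi,\xi):=\max_{\zeta\in\shr}\int\phi\,d\zeta-\int\phi\,d\xi .
\]
This quantity is affine in $\xi$, positively homogeneous in $\phi$, and
non-negative for $\xi\in\shr$. Given a sequence $(\phi_n)$ in $C_b^\infty(\R^d)$,
let $v_n$ be the solution, provided by Proposition \ref{prop:hjb}, of
\begin{equation}\label{eq:hjb}
\partial_tv_n+\frac12\Delta v_n+h_n(\nabla v_n)=0,\quad v_n(T,\cdot)=\phi_n,
\qquad h_n(z):=\sqrt{n^{-2}+|z|^2}-n^{-1}.
\end{equation}
The function $h_n$ is convex, with $h_n(0)=0$, $|\nabla h_n|\le1$ and
$(|z|-1/n)_+\le h_n(z)\le|z|$. We set $p_n:=\nabla v_n$. Each component $w$ of
$p_n$ solves
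\begin{equation}\label{eq:linear}
\partial_tw+\frac12\Delta w+\nabla h_n(p_n)\cdot\nabla w=0.
\end{equation}

\begin{lemma}\label{lemma:multiplier}
(Limit multiplier). Assume that $\sup_n\Lambda(\phi_n,\gamma_T)<+\infty$. Along a
subsequence, $(p_n,\nabla p_n)$ converges locally uniformly on $]0,T[\times\R^d$
to some $(p,\nabla p)$, and the following holds along that subsequence.
\begin{enumerate}
\item If $p\not\equiv0$, every $\eta\in\shr$ with $\Lambda(\phi_n,\eta)\to0$ is rigid.
\item For every narrow Gaussian $g$ we have $\liminf\Lambda(\phi_n,g)>-\infty$.
If $p\equiv0$, then $\liminf\Lambda(\phi_n,g)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\P\in\shp_\U$, It\^o's formula gives
\[
v_n(0,0)-\int\phi_nd\P_T
=\E^\P\Big[\int_0^T\big(h_n(p_n)-\nu^\P_t\cdot p_n\big)(t,X_t)dt\Big].
\]
For the admissible drift $\nabla h_n(p_n(t,X_t))$ the integrand is non-positive,
because $h_n$ is convex and $h_n(0)=0$. Therefore
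\begin{equation}\label{eq:value}
v_n(0,0)\le\max_{\zeta\in\shr}\int\phi_nd\zeta,
\end{equation}
and for every $\P\in\shp_\U$
\begin{equation}\label{eq:defect}
\E^\P\Big[\int_0^T\big(|p_n|-\nu^\P_t\cdot p_n\big)(t,X_t)dt\Big]
\le\Lambda(\phi_n,\P_T)+\frac Tn.
\end{equation}
With $\P=\W$ we obtain
\begin{equation}\label{eq:L1}
M:=\sup_n\int_0^T\!\!\int_{\R^d}|p_n(t,x)|\gamma_t(x)\,dx\,dt<+\infty.
\end{equation}
By \eqref{eq:linear} and \eqref{eq:L1}, Proposition \ref{prop:UC} in the Appendix
applies. It gives the convergent subsequence, and states that either $p\equiv0$ or
$p\ne0$ almost everywhere.

Let us prove item 1. Let $\P\in\shp_\U$ with $\P_T=\eta$. The integrand in
\eqref{eq:defect} is non-negative, so Fatou's lemma yields
$\nu^\P_t\cdot p(t,X_t)=|p(t,X_t)|$ $dt\otimes\P$-a.e. Since $\P_t$ has a density
and $p\ne0$ a.e., we get $|\nu^\P|=1$ $dt\otimes\P$-a.e.

We turn to item 2. Write $g=\shn(a,\tau I_d)$ and $t_0:=T-\tau\in]0,T[$. Then $g$
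is the law at time $T$ of a Brownian motion started from $a$ at time $t_0$. Since
$h_n\ge0$, $v_n$ is a supermartingale along Brownian paths. Hence
$\int\phi_ndg\le v_n(t_0,a)$ and $\int v_n(t,\cdot)d\gamma_t\le v_n(0,0)$. Together
with \eqref{eq:value}, this gives, for $t\in[T/3,2T/3]$,
\begin{equation}\label{eq:gaussian}
\Lambda(\phi_n,g)\ge-|v_n(t,0)-v_n(t_0,a)|
-\int|v_n(t,x)-v_n(t,0)|\gamma_t(x)dx.
\end{equation}
We bound $|v_n(t,x)-v_n(t,0)|$ by the integral of $|p_n(t,\cdot)|$ along the
segment $[0,x]$. In polar coordinates, the last integral in \eqref{eq:gaussian}
is then at most
\[
\int|p_n(t,y)|\,\kappa_t(|y|)\gamma_t(y)dy,
\qquad
\kappa_t(R):=\int_0^\infty\Big(1+\frac\rho R\Big)^{d-1}
e^{-(2\rho R+\rho^2)/(2t)}d\rho .
\]
We have $\int\kappa_t(|y|)\gamma_t(y)dy=\int|x|\gamma_t(x)dx\le\sqrt{dT}$ and
$\kappa_t\le\kappa_T$. Moreover $\kappa_T(R)$ decreases to $0$ as $R\to\infty$.

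Fix $R>0$, and a compact convex subset of $]0,T[\times\R^d$ containing $(t_0,a)$
and $[T/3,2T/3]\times\{|y|\le R\}$. Let $m_n$ be the supremum of
$|p_n|+|\nabla p_n|$ on this set. By \eqref{eq:hjb} we have $|\partial_tv_n|\le Cm_n$
there, so $|v_n(t,0)-v_n(t_0,a)|\le Cm_n$. We split the integral in $y$ at
$|y|=R$, average \eqref{eq:gaussian} over $t\in[T/3,2T/3]$, and use \eqref{eq:L1}.
This gives
\[
\Lambda(\phi_n,g)\ge-Cm_n-\frac3TM\kappa_T(R),
\]
with $C$ independent of $n$. The sequence $(m_n)$ is bounded, which proves the
first assertion. If $p\equiv0$ then $m_n\to0$, and the second assertion follows by
letting $n\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{lemma}\label{lemma:support}
(Support points). Let $\phi\in C_b^\infty(\R^d)$ be non-constant. Every $\eta\in\shr$
with $\Lambda(\phi,\eta)=0$ is rigid. In particular $\Lambda(\phi,\gamma_T)>0$.
\end{lemma}

\begin{proof}
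We apply Lemma \ref{lemma:multiplier} with $\phi_n=\phi$. By \eqref{eq:linear},
$p_n(t,x)$ is the expectation of $\nabla\phi$ at time $T$ along a diffusion started
at $(t,x)$, with identity diffusion matrix and drift bounded by one. Hence
\[
|p_n(t,x)-\nabla\phi(x)|\le\|\nabla^2\phi\|_\infty\big(T-t+\sqrt{d(T-t)}\big).
\]
Thus $p\not\equiv0$, and item 1.\ applies. The last assertion holds because
$\gamma_T$ is not rigid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
The set of rigid laws is $\bigcap_n\{J^*>T/2-1/n\}$, which is a $G_\delta$ set by
lower semicontinuity. To prove density we use the Hilbert norm
\[
\|\mu\|_*^2:=\int(\gamma_1*\mu)\,d\mu=\|\gamma_{1/2}*\mu\|^2_{L^2}
\]
on finite signed measures. It is dominated by a multiple of the total variation
norm, so it defines the topology of the compact set $\shr$.

Let $\xi\in\shr$ and $s\in]0,1[$. The law $\zeta_s:=(1-s)\xi+s\delta_0$ has an
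atom, so $\zeta_s\notin\shr$. Let $\xi_s$ be its nearest point in $\shr$ for
$\|\cdot\|_*$, and set $\phi:=\gamma_1*(\zeta_s-\xi_s)\in C_b^\infty(\R^d)$. The
optimality condition for $\xi_s$ reads $\Lambda(\phi,\xi_s)=0$. The function $\phi$
is not constant, since $\int\phi\,d(\zeta_s-\xi_s)=\|\zeta_s-\xi_s\|_*^2>0$. By
Lemma \ref{lemma:support}, $\xi_s$ is rigid. Finally
$\|\xi_s-\xi\|_*\le2\|\zeta_s-\xi\|_*\to0$ as $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mixture}]
The number $s^*$ is well-defined because $\shr$ is closed, and $s^*\le\theta(g)$ by
\eqref{eq:theta}. Since $g$ is narrow, $\int(g/\gamma_T)^q\gamma_Tdx=+\infty$ when
$-q$ is large. So $g\notin\shr$ by \eqref{eq:moments}, and $s^*<1$. The law
$\xi:=(1-s^*)\eta+s^*g$ can therefore be written
\[
\xi=w_0\gamma_T+\sum_{i=1}^mw_ig_i,
\]
with $w_0>0$, $w_i\ge0$ and narrow Gaussians $g_i$.

For $n\ge2$, the law $\xi_n:=(1-\frac1n)\xi+\frac1ng$ is not attainable, by
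maximality of $s^*$. The set $\shr$ is convex and compact for the weak topology
induced by $C_b^\infty(\R^d)$ on finite signed measures. By the Hahn--Banach
theorem there is $\phi_n\in C_b^\infty(\R^d)$ with $\Lambda(\phi_n,\xi_n)<0$. This
function is not constant. By Lemma \ref{lemma:support} we can normalize it so that
$\Lambda(\phi_n,\gamma_T)=1$.

We pass to the subsequence given by Lemma \ref{lemma:multiplier}. Since
$\Lambda(\phi_n,\cdot)$ is affine,
\[
0\le\Big(1-\frac1n\Big)\Lambda(\phi_n,\xi)<-\frac1n\Lambda(\phi_n,g).
\]
By item 2.\ of that lemma, $\Lambda(\phi_n,g)$ is bounded from below. Hence
$\Lambda(\phi_n,\xi)\to0$. If we had $p\equiv0$, item 2.\ would also give
\[
\liminf\Lambda(\phi_n,\xi)
=\liminf\Big(w_0+\sum_{i=1}^mw_i\Lambda(\phi_n,g_i)\Big)\ge w_0>0,
\]
a contradiction. So $p\not\equiv0$, and item 1.\ shows that $\xi$ is rigid.
\end{proof}

\section{Lower bounds for the entropy penalized approach}\label{sec:lower}

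\subsection{The class of targets}

In this section we fix any sequence $(g_i)_{i\ge1}$ of narrow Gaussians such that
$\sum_i\theta(g_i)<+\infty$.

\begin{definition}\label{def:M}
(Attainable mixtures). $\shm_0$ is the set of attainable laws which are finite
convex combinations of $\gamma_T$ and of the $g_i$, with a positive weight on
$\gamma_T$. Its closure in $\shr$ is denoted by $\shm$.
\end{definition}

The set $\shm_0$ is convex and $\shm$ is compact. By \eqref{eq:theta} and dominated
convergence, every $\eta\in\shm$ is a mixture
\[
\eta=w_0\gamma_T+\sum_{i\ge1}w_ig_i,\qquad w_0\ge0,\quad0\le w_i\le\theta(g_i).
\]

\begin{remark}\label{rmk:examples}
Two choices are of particular interest. In both, $m$ is a positive integer.
\begin{enumerate}
\item Let $g_i=\shn((m+i)e_1,\frac T2I_d)$, where $e_1$ is a unit vector. Then
$w_i\le e^{T/2-(m+i)^2/(4T)}$, while each Schwartz seminorm of $g_i$ grows
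polynomially in $m+i$. So the elements of $\shm$ have real-analytic densities in
the Schwartz class. For large $m$, the whole set $\shm$ lies in any given Schwartz
neighborhood of $\gamma_T$.
\item Let $g_i=\shn(0,2^{-m-i}TI_d)$. Then $\eta/\gamma_T$ lies between $w_0$ and
its value at the origin. As $m\to\infty$, both tend to one uniformly over $\shm$,
by Lemma \ref{lemma:basic} item 2. So $\|\eta/\gamma_T-1\|_\infty$ is as small as
we wish, and the phenomena below are not only due to the tails of the target.
\end{enumerate}
\end{remark}

\subsection{The penalization error}

\begin{theorem}\label{th:slow}
Let $\omega:\,]0,1]\to[0,+\infty[$ satisfy $\omega(0+)=0$ and $\sup\omega<T/2$.
There exists a rigid target $\eta\in\shm$ such that
\begin{equation}\label{eq:slow}
J^*(\eta)-\shj^*_\epsilon(\eta)\ge\omega(\epsilon)
\quad\text{for all }\epsilon\in]0,1].
\end{equation}
\end{theorem}

\begin{remark}
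Conversely, if \eqref{eq:slow} holds for some $\eta\in\shr$, then $\omega(0+)=0$ by
Proposition \ref{prop:upper}. Also $\sup\omega\le J^*(\eta)-\shj^*_1(\eta)<T/2$,
because \eqref{eq:schrodinger} shows that $\shj^*_1(\eta)>0$ unless
$\eta=\gamma_T$. So the theorem describes all the possible lower bounds.
\end{remark}

The proof uses the following consequence of Theorem \ref{th:mixture}.

\begin{lemma}\label{lemma:values}
(Intermediate values). Let $\eta\in\shm_0$ and $c\in[J^*(\eta),T/2]$. Every
neighborhood of $\eta$ contains some $\eta'\in\shm_0$ with $J^*(\eta')=c$.
\end{lemma}

\begin{proof}
We apply Theorem \ref{th:mixture} with $g=g_i$. For $s\in[0,s^*]$, the law
$\eta^s:=(1-s)\eta+sg_i$ belongs to $\shm_0$ and
$\|\eta^s-\eta\|_{TV}\le\theta(g_i)$. So the whole segment lies in the given
neighborhood when $i$ is large. The function $s\mapsto J^*(\eta^s)$ is finite,
convex and lower semicontinuous on $[0,s^*]$, hence continuous. Its values at the
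end points are $J^*(\eta)$ and $T/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slow}]
Replacing $\omega(\epsilon)$ by $\sup_{]0,\epsilon]}\omega$, we may suppose that
$\omega$ is non-decreasing. Set $c_j:=2^{-j}T/2$. Choose
$1=\epsilon_0>\epsilon_1>\dots$ tending to zero, with $\omega(\epsilon_j)<c_j$.

We construct laws $\eta^j\in\shm_0$ with $J^*(\eta^j)=T/2-c_j$, and decreasing
closed sets $V_j\subset\shm$, where $V_j$ is a neighborhood of $\eta^j$ in $\shm$,
such that
\begin{equation}\label{eq:nested}
J^*(\zeta)\ge\frac T2-2c_j
\quad\text{and}\quad
\shj^*_{\epsilon_{j+1}}(\zeta)\le\frac T2-\omega(\epsilon_j)
\qquad\text{for all }\zeta\in V_j.
\end{equation}
We start from $\eta^0=\gamma_T$ and $V_{-1}=\shm$. Suppose that $\eta^j$ has been
chosen in the interior of $V_{j-1}$. The first inequality in \eqref{eq:nested}
holds near $\eta^j$ by lower semicontinuity. For the second one we use
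\eqref{eq:competitor}, with $\P$ optimal for $\eta^j$:
\[
\shj^*_{\epsilon_{j+1}}(\zeta)\le\frac T2-c_j+\frac T2\|\zeta-\eta^j\|_{TV}
+\frac1{\epsilon_{j+1}}H(\zeta|\eta^j).
\]
By Lemma \ref{lemma:basic} the last two terms tend to zero as $\zeta\to\eta^j$.
Since $\omega(\epsilon_j)<c_j$, we can choose $V_j\subset V_{j-1}$ verifying
\eqref{eq:nested}. Lemma \ref{lemma:values} then provides $\eta^{j+1}$ in the
interior of $V_j$.

By compactness there is $\eta\in\bigcap_jV_j$. The first inequality in
\eqref{eq:nested} gives $J^*(\eta)=T/2$, so $\eta$ is rigid. For
$\epsilon\in[\epsilon_{j+1},\epsilon_j]$, the second one gives
\[
\shj^*_\epsilon(\eta)\le\shj^*_{\epsilon_{j+1}}(\eta)
\le\frac T2-\omega(\epsilon_j)\le J^*(\eta)-\omega(\epsilon).\qedhere
\]
\end{proof}

We now return to the two estimates in \eqref{eq:known}.

\begin{coro}\label{coro:solutions}
\begin{enumerate}
\item Let $\omega\ge0$ with $\omega(0+)=0$. There is a rigid $\eta\in\shm$ such that,
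for small $\epsilon$, every $\epsilon$-solution verifies
\[
\E^{\P_\epsilon}\Big[\int_0^T|\nu^{\P_\epsilon}_t-\nu^*_t|dt\Big]
\ge J^*(\eta)-J(\P_\epsilon)\ge\omega(\epsilon),
\]
where $\nu^*$ is the unique admissible drift which reaches $\eta$.
\item Let $(a_k)$ be positive and summable. There is $\eta\in\shm$ such that every
family of $\epsilon$-solutions verifies
$\limsup_k2^k\she(2^{-k})/a_k=+\infty$.
\end{enumerate}
\end{coro}

\begin{proof}
For item 1.\ we apply Theorem \ref{th:slow} to
$\min(T/4,\omega(\epsilon)+\epsilon^{1/4})$. The second inequality then follows
from \eqref{eq:solution}. The first one holds because $|\nu^*|=1$ and
$|u-\nu^*|\ge1-|u|\ge\frac12(1-|u|^2)$ for $u\in\U$.

For item 2.\ we apply Theorem \ref{th:slow} to
$\min\big(T/4,(\sum_{2^{-k}\le\epsilon}a_k)^{1/2}+\epsilon^{1/4}\big)$. We sum the
lower bound in \eqref{eq:increments} over $\epsilon=2^{-k}$, $k\ge n$, and use
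Proposition \ref{prop:upper} item 1. For large $n$ we get
\[
\sum_{k\ge n}2^k\she(2^{-k})\ge J^*(\eta)-\shj^*_{2^{-n}}(\eta)-C2^{-n/2}
\ge\Big(\sum_{k\ge n}a_k\Big)^{1/2}.
\]
Since $\sum_{k\ge n}a_k$ is positive and tends to zero, this excludes
$2^k\she(2^{-k})=O(a_k)$.
\end{proof}

\begin{remark}
In particular $\she(\epsilon)=o(\epsilon)$ for every attainable target, but for
each $\delta>0$ there is a target in $\shm$ for which
$\she(\epsilon)=O(\epsilon|\log\epsilon|^{-1-\delta})$ is false.
\end{remark}

\subsection{The alternating procedure and other schemes}

One could hope to recover a rate by changing the penalty, by extrapolating in
$\epsilon$, or by tuning $\epsilon$ along the iterations. The next result rules
this out as long as the output is continuous in the target.

\begin{theorem}\label{th:schemes}
Let $F_k:\shm\to\R$, $k\ge1$, be continuous for the total variation distance, and
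let $(a_k)$ be a positive sequence tending to zero. There exists $\eta\in\shm$
such that
\begin{equation}\label{eq:norate}
\limsup_{k\to\infty}\frac{|F_k(\eta)-J^*(\eta)|}{a_k}=+\infty.
\end{equation}
\end{theorem}

\begin{proof}
Suppose the contrary. Then $F_k\to J^*$ pointwise, and the closed sets
\[
\big\{\eta\in\shm:\ |F_k(\eta)-F_l(\eta)|\le N(a_k+a_l)\ \text{ for all }k,l\big\},
\qquad N\in\mathbb N,
\]
cover $\shm$. By Baire's theorem one of them contains a non-empty open subset $O$
of $\shm$. The convergence is uniform on $O$, so $J^*$ is continuous on $O$.

The set $O$ contains some $\eta\in\shm_0$. Replacing $\eta$ by
$(1-s)\eta+s\gamma_T$ with $s>0$ small, we may suppose that $J^*(\eta)<T/2$. By
Lemma \ref{lemma:values}, $\eta$ is a limit of elements of $\shm_0$ at which
$J^*=T/2$. This contradicts the continuity of $J^*$ on $O$.
\end{proof}

Let us write Procedure 4.7 of \cite{BOR25} for our model, allowing the
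penalization parameter to vary. We fix $\P^0\in\shp_\U$ and positive numbers
$(\epsilon_k)_{k\ge1}$, which do not depend on $\eta$. Given $\P^{k-1}$, the law
$\Q^k$ minimizes $\shj_{\epsilon_k}(\cdot,\P^{k-1})$ under the terminal constraint.
By Proposition B.1 in \cite{BOR25} and Bayes' formula,
\begin{equation}\label{eq:Qstep}
\frac{d\Q^k}{d\W}=\frac{A^k}{\E^\W[A^k|X_T]}\,\frac\eta{\gamma_T}(X_T),
\qquad
A^k:=\exp\big(-\epsilon_kY^{\P^{k-1}}\big)\frac{d\P^{k-1}}{d\W}.
\end{equation}
Let $\beta^k$ be the drift of $\Q^k$. The drift of $\P^k$ minimizes
$|u|^2+|u-\beta^k|^2/\epsilon_k$ over $u\in\U$. It is therefore the projection of
$\beta^k/(1+\epsilon_k)$ on $\U$.

\begin{coro}\label{coro:procedure}
Let $(a_k)$ be a positive sequence tending to zero.
\begin{enumerate}
\item There is $\eta\in\shm$ for which $|J(\P^k)-J^*(\eta)|$ is not $O(a_k)$. The
same statement holds with $\shj_{\epsilon_k}(\Q^k,\P^k)$ in place of $J(\P^k)$.
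\item Let $\hat J_k:(\R^d)^k\to[0,T/2]$ be Borel estimators. There is $\eta\in\shm$
for which $\int|\hat J_k-J^*(\eta)|\,d\eta^{\otimes k}$ is not $O(a_k)$.
\end{enumerate}
\end{coro}

\begin{proof}
Item 2.\ follows from Theorem \ref{th:schemes} with
$F_k(\eta)=\int\hat J_k\,d\eta^{\otimes k}$, which is Lipschitz in total variation.

For item 1.\ we check that both outputs are continuous in $\eta$. Say that a
sequence of positive random variables \textit{converges well} if it converges in
$\W$-probability to a positive limit and is bounded, together with its inverse, in
every $L^q(\W)$, $q<\infty$. This property is preserved by products, inverses and
conditional expectations.

Let $\eta_n\to\eta$. We show by induction on $k$ that the drifts of the
corresponding laws $\P^k_n$ converge in $dt\otimes\W$-measure to the drift of
$\P^k$. This is clear for $k=0$. If it holds for $k-1$, then $d\P^{k-1}_n/d\W$ and
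$A^k_n$ converge well, the drifts being bounded. So does $(\eta_n/\gamma_T)(X_T)$,
by Lemma \ref{lemma:basic} and \eqref{eq:moments}. By \eqref{eq:Qstep},
$L_n:=d\Q^k_n/d\W$ converges well, and in particular in $L^2(\W)$. Write
$L_{n,t}:=\E^\W[L_n|\shf_t]=1+\int_0^tK_{n,r}\cdot dX_r$. Both $L_{n,t}$ and $K_{n,t}$
converge in $L^2(dt\otimes\W)$, and the limit of $L_{n,t}$ is positive. Hence
$\beta^k_n=K_{n,t}/L_{n,t}$ converges in measure, and so does the drift of $\P^k_n$.

Finally, with $Z_n:=d\P^k_n/d\W$ and $Y_n:=Y^{\P^k_n}$, the quantities
\[
J(\P^k_n)=\E^\W[Z_nY_n],\qquad
\shj_{\epsilon_k}(\Q^k_n,\P^k_n)
=\E^\W\Big[L_n\Big(Y_n+\frac1{\epsilon_k}\log\frac{L_n}{Z_n}\Big)\Big]
\]
converge by uniform integrability. We conclude with Theorem \ref{th:schemes}.
\end{proof}

\appendix
\section*{Appendix}
\section{Compactness and unique continuation}

Unique continuation for parabolic inequalities is well known, see \cite{Poon}. We
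need it for limits of solutions controlled only by \eqref{eq:L1}, and we give a
proof of this version.

\begin{prop}\label{prop:UC}
Let $p_n\in C_b^\infty([0,T]\times\R^d,\R^d)$ satisfy \eqref{eq:L1}. Assume that each
component $w$ of each $p_n$ verifies $|\partial_tw+\frac12\Delta w|\le|\nabla w|$.
Then a subsequence of $(p_n,\nabla p_n)$ converges locally uniformly on
$]0,T[\times\R^d$ to some $(p,\nabla p)$. Either $p\equiv0$, or $p\ne0$ almost
everywhere.
\end{prop}

For a vector field $w$, a point $x_0\in\R^d$ and $r>0$, we set
\[
\mathsf S(t,r):=\int|w(t,x)|^2\gamma_r(x-x_0)dx,\qquad
\mathsf D(t,r):=r\int|\nabla w(t,x)|^2\gamma_r(x-x_0)dx.
\]
The ratio $\mathsf D/\mathsf S$ is Poon's frequency function. The computation below
follows \cite{Poon} and the logarithmic convexity method of \cite{AN}.

\begin{lemma}\label{lemma:frequency}
Let $w\in C_b^\infty([0,T]\times\R^d,\R^d)$ satisfy
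$|\partial_tw+\frac12\Delta w|\le|\nabla w|$. Let $0<t<t'<T$, $r>0$ and
$r':=r+t'-t$.
\begin{enumerate}
\item $\mathsf S(t,r)\le e^{t'-t}\,\mathsf S(t',r')$.
\item If $\mathsf S(t',r')>0$ and $K:=e^{t'-t}\mathsf D(t',r')/\mathsf S(t',r')$, then
\[
\mathsf D(t,r)\le K\,\mathsf S(t,r)
\quad\text{and}\quad
\mathsf S(t,r)\ge e^{t-t'}(r/r')^{2K}\,\mathsf S(t',r').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\rho\in[r,r']$ set $W(\rho,y):=w(t+\rho-r,x_0+\sqrt\rho\,y)$. We work in
$L^2(\gamma_1)$, where $\shl:=-\Delta_y+y\cdot\nabla_y$ is symmetric. The functions
$S(\rho):=\|W\|^2$ and $D(\rho):=\langle\shl W,W\rangle=\|\nabla_yW\|^2$ are the
values of $\mathsf S$ and $\mathsf D$ at $(t+\rho-r,\rho)$. The assumption on $w$
gives
\[
\rho\,\partial_\rho W=\frac12\shl W+G\quad\text{with}\quad\|G\|^2\le\rho D.
\]
Hence $\rho S'=D+2\langle G,W\rangle$. Since $2|\langle G,W\rangle|\le D+\rho S$,
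\begin{equation}\label{eq:Sprime}
-S\le S'\le\frac{2D}\rho+S.
\end{equation}
The first inequality proves item 1.

Where $S>0$, let $N:=D/S$. Using $\langle\shl W-NW,W\rangle=0$, we get
\[
\rho SN'=2\langle\shl W-NW,\rho\,\partial_\rho W\rangle
=\|\shl W-NW\|^2+2\langle\shl W-NW,G\rangle\ge-\|G\|^2\ge-\rho D.
\]
So $N'\ge-N$. On the largest interval ending at $r'$ on which $S>0$, we thus have
$N\le K$. By \eqref{eq:Sprime}, $(\log S)'\le2K/\rho+1$ there, whence
$S(\rho)\ge e^{\rho-r'}(\rho/r')^{2K}S(r')$. This interval is therefore the whole
of $[r,r']$, and item 2.\ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:UC}]
We proceed in two steps.
\begin{enumerate}
\item Let $[t_1,t_2]\subset\,]0,T[$. We apply Proposition \ref{prop:interior} on
cylinders of radii $1$ and $2$ centered at $x$, over time intervals containing
$[t_1,t_2]$ and compactly contained in $]0,T[$. On the larger cylinder the Gaussian
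weight in \eqref{eq:L1} is at least $ce^{-A|x|^2}$, where $c,A>0$ do not depend
on $x$. Hence
\begin{equation}\label{eq:growth}
|p_n(t,x)|+|\nabla p_n(t,x)|\le Ce^{A|x|^2}\quad\text{on }[t_1,t_2]\times\R^d,
\end{equation}
and $(p_n,\nabla p_n)$ is locally equicontinuous. The Arzel\`a--Ascoli theorem and
a diagonal argument give the subsequence, and $p$ inherits \eqref{eq:growth}.

\item Let $\delta:=1/(16A)$. By \eqref{eq:growth} and dominated convergence, the
quantities $\mathsf S(t,r)$ and $\mathsf D(t,r)$ of $p_n$ converge to those of $p$
for $t\in[t_1,t_2]$ and $r\le2\delta$. So the conclusions of
Lemma \ref{lemma:frequency} hold for $w=p$ and every $x_0$, provided that $t<t'$
belong to $[t_1,t_2]$, $t'-t\le\delta$ and $r\le\delta$. Fix such $t$ and $t'$.

If $p(t',\cdot)\equiv0$, item 1.\ of the lemma gives $p(t,\cdot)\equiv0$.

Suppose now that $p(t',\cdot)\not\equiv0$, and fix $x_0$. As $r$ ranges over
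$]0,\delta]$, $r'$ stays in the compact interval $[t'-t,2\delta]$, on which
$\mathsf S(t',\cdot)$ is positive and $\mathsf S(t',\cdot)$, $\mathsf D(t',\cdot)$
are continuous. So the constant $K$ in item 2.\ is bounded by some $K_0$, and
\[
\mathsf S(t,r)>0,\qquad\mathsf D(t,r)\le K_0\,\mathsf S(t,r),
\qquad r\in]0,\delta].
\]
Let $\mu_r:=\shn(x_0,rI_d)$, $F:=|p(t,\cdot)|/\sqrt{\mathsf S(t,r)}$ and
$E:=\{p(t,\cdot)\ne0\}$. The probability measure $F^2\mu_r$ is concentrated on $E$.
Jensen's inequality and Proposition \ref{prop:lsi} yield
\[
\log\frac1{\mu_r(E)}\le H(F^2\mu_r|\mu_r)
\le\frac{2\,\mathsf D(t,r)}{\mathsf S(t,r)}\le2K_0 .
\]
Thus $\liminf_{r\to0}\mu_r(E)>0$ for every $x_0$. By Lebesgue's differentiation
theorem, $\mu_r(E)\to0$ for almost every $x_0\notin E$. Hence $p(t,\cdot)\ne0$
almost everywhere.
\end{enumerate}
In particular the property $p(t,\cdot)\equiv0$ is locally constant in $t$, so it
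holds either for all $t\in]0,T[$ or for none. In the second case, step 2.\ shows
that $p(t,\cdot)\ne0$ a.e.\ for every $t$, and Fubini's theorem ends the proof.
\end{proof}

\end{document}
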